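# THE PRICE OF AN UNKNOWN ERROR DISTRIBUTION IN LINEAR MODELS WITH RESTRICTED PARAMETER SPACE

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the model $Y=X\beta+\epsilon$, let $\beta$ range over a bounded set, and assume only that $\epsilon$ has mean zero and covariance $I_n$. We compare the minimax risk $R$ with the largest minimax risk $R_*$ that can occur when the error distribution is known. For every design and quadratic loss, we bound $R/R_*$ in terms of metric entropy. Under prediction loss this gives $R\le CR_*(1+R_*)\log^2(2+\Delta)$, where $\Delta$ is the diameter of the set of means. The exponent two is sharp. For $X=I_n$ and squared Euclidean loss, we construct finite sets of diameter $O(\sqrt n)$ on which a linear estimator is asymptotically minimax, with risk $(1/2+o(1))n$, although $R_*=n^{1/2+o(1)}$. A polynomial gap also occurs on convex polytopes. Thus a least favorable error distribution need not exist, even up to a constant factor and even under convex restrictions.

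**2020 Mathematics Subject Classification:** Primary 62C20; Secondary 62J05, 62F30, 62F35.

**Key words and phrases:** minimax estimator, least favorable distribution, uncorrelated errors, metric entropy.

## 1. INTRODUCTION

We observe a single vector
$$Y=X\beta+\epsilon\in\mathbb R^n. \tag{1.1}$$
The matrix $X\in\mathbb R^{n\times p}$ is known, $\beta$ lies in a known nonempty bounded set $\Theta\subset\mathbb R^p$, and the distribution of $\epsilon$ belongs to
$$\mathcal P=\{P:\ \mathbb E_P\epsilon=0,\ \operatorname{Cov}_P\epsilon=I_n\}.$$
The errors are therefore uncorrelated, but need not be independent. The loss is $\|\widehat\beta-\beta\|_A^2$, where $\|b\|_A^2=b^\top Ab$ and $A\succeq0$. The choice $A=X^\top X$ is called *prediction loss*. We write $|\cdot|$ for the Euclidean norm and $C,c$ for positive absolute constants.

With infima taken over all Borel estimators, put
$$R=\inf_{\widehat\beta}\sup_{P\in\mathcal P}\sup_{\beta\in\Theta}\mathbb E_P\|\widehat\beta(Y)-\beta\|_A^2,\qquad
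R_*=\sup_{P\in\mathcal P}\inf_{\widehat\beta}\sup_{\beta\in\Theta}\mathbb E_P\|\widehat\beta(Y)-\beta\|_A^2 .$$
In the second quantity the estimator may depend on $P$. Let $R_L$ be the analogue of $R$ for linear estimators. Then $R_*\le R\le R_L$, and $R/R_*$ measures the price of not knowing the error distribution.

The usual lower bounds for $R$ use normal errors, so they are lower bounds for $R_*$ as well. For unrestricted $\beta$, the normal law is least favorable (Radner (1958)). It is least favorable up to an absolute constant for linear functionals on convex sets (Donoho (1994)) and for ellipsoids (Pathak, Wainwright and Xiao (2024)). When $X=A=I_n$, the same holds for orthosymmetric, convex and quadratically convex sets (Donoho, Liu and MacGibbon (1990)). Juditsky and Nemirovski (2018) obtained such a result for spectratopes, up to logarithmic factors. In all these cases an affine estimator, whose risk does not depend on $P$, is nearly minimax under normality.

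Peng, Prasadan and Neykov (2026) obtained the Gaussian rate on star-shaped sets for errors with finite variance. They require independent replications, in a number at least of the order of the largest local entropy. With one observation, the normal law can be far from least favorable (Example 3.1). One might still expect another fixed law to take its place, as in Huber (1964).

Kowal and Wilczyński (2025), continuing the work of Wilczyński (2007), used a different kind of lower bound. Under two conditions on an ellipsoid and the loss, they proved that $R=R_L$. Their prior attaches a separate error distribution to each of $2p$ parameter points, so it does not by itself bound $R_*$. This leads to the question studied here. How much can nature gain by tying the error distribution to the parameter? In particular, can a linear estimator be nearly minimax over $\mathcal P$, yet far from minimax under every individual $P\in\mathcal P$?

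For prediction loss, we determine the largest possible gain up to logarithmic factors. Not knowing $P$ can square the minimax risk, and on sets of polynomial diameter it cannot do substantially more. The answer to the second question is yes, even for convex $\Theta$.

## 2. MAIN RESULTS

We start with an elementary inequality, proved in the Appendix.

**PROPOSITION 2.1.** *Let $\pi$ be a finitely supported distribution on $\Theta$ with $\operatorname{Cov}_\pi(X\beta)\preceq\lambda I_n$, where $\lambda\ge1$. Then*
$$\mathbb E_\pi\|\beta-\mathbb E_\pi\beta\|_A^2\le2\lambda R_* .$$

Let $H(r)$ be the logarithm of the least number of closed Euclidean balls of radius $r$ needed to cover $X\Theta$. Let $\Delta$ be the diameter of $X\Theta$.

**THEOREM 2.1.** *Let $\Theta$ be any nonempty bounded set.*

(a) *For every $X$, every $A\succeq0$ and every $t\ge1$,*
$$R\le CR_*\Big(t^2+\sum_{i\ge0}H(2^it)\Big). \tag{2.1}$$

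(b) *Under prediction loss,*
$$R\le CR_*(1+R_*)\log^2(2+\Delta). \tag{2.2}$$

The proof is given in the Appendix. It uses an auxiliary experiment that repeatedly measures $X\beta$, with artificial noise, in directions of large posterior variance. Entropy limits the number of measurements, and Proposition 2.1 controls the error when the experiment stops. The directions used at each $\beta$ define a weight matrix $M_\beta$. The estimator minimizes $(Y-X\beta)^\top M_\beta(Y-X\beta)$ over a finite net.

Adding noise to stabilize adaptive measurements is an idea from private and adaptive data analysis; see Hardt and Rothblum (2010) and Dwork et al. (2015). The experiment also resembles the stochastic localization of Eldan (2013).

The second theorem shows that the square in (2.2) is necessary, and that convexity does not remove the gap.

**THEOREM 2.2.** *Let $X=A=I_n$. For all sufficiently large $n$ there exist*

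(a) *a finite set $\Theta\subset\mathbb R^n$ of diameter at most $3\sqrt n$ with $R_*\le C\sqrt n\log^3n$;*

(b) *a convex polytope $\Theta\subset\mathbb R^n$ with $R_*\le Cn^{73/74}$;*

*such that in both cases, as $n\to\infty$,*
$$R=\big(\tfrac12+o(1)\big)n\qquad\text{and}\qquad R_L=\big(\tfrac12+o(1)\big)n. \tag{2.3}$$

Part (a) is proved in Example 3.2 and part (b) in the Appendix. On these sets the minimax risk per coordinate tends to zero uniformly over all known error distributions. If the distribution is unknown, it tends to $1/2$, and nonlinear estimators bring no asymptotic improvement.

## 3. EXAMPLES

In this section $X=A=I_n$. The first example shows that $R_*$ cannot be replaced in (2.2) by the minimax risk under normal errors.

**EXAMPLE 3.1.** Let $\Theta=\{\pm\sqrt n\,e_i:1\le i\le n\}$. The uniform prior has covariance $I_n$, so $R_*\ge n/2$ by Proposition 2.1. The estimator $Y/2$ has risk $n/2$. Hence $R_*=R=R_L=n/2$. Under normal errors, however, the point of $\Theta$ nearest to $Y$ has risk at most $8n^2e^{-n/4}$.

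Both constructions in Theorem 2.2 use a sliding puzzle with $m$ slots and $m-1$ tiles. An *arrangement* is a bijection
$$x:\{1,\dots,m\}\to\{0,1,\dots,m-1\}.$$
The nonzero letters are the *tiles*, and $s(x)=x^{-1}(0)$ is the empty slot. A *move* transfers any one tile to the empty slot. If a move leads from $x$ to $x'$, let $x\wedge x'$ be the word that is zero at $s(x)$ and $s(x')$ and agrees with both arrangements elsewhere.

A *vertex* is a pair $u=(x_u,\ell)$, where $x_u$ is an arrangement and $\ell$ belongs to a fixed finite set of labels. Two vertices are *neighbors* if their arrangements differ by one move, whatever their labels. This defines a regular graph on the set $U$ of vertices. The next result is proved in the Appendix.

**PROPOSITION 3.1.** *Let $0<\eta\le1/4$, $D>0$, and*
$$\beta_u=(c_u,\sqrt D\,g_u)\in\mathbb R^{n_0}\times\mathbb R^{n-n_0},\qquad |g_u|=1,\quad u\in U.$$
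*For all neighbors $u,u'$, suppose that $\langle g_u,g_{u'}\rangle\le\eta$ and that a vector $c_{uu'}=c_{u'u}$ is given. Suppose also that, for each $u$ and a uniformly chosen neighbor $u'$,*
$$\mathbb Eg_{u'}=0,\qquad D\,\mathbb Eg_{u'}g_{u'}^\top\preceq I,\qquad \mathbb E(c_{uu'}-c_u)(c_{uu'}-c_u)^\top\preceq\eta^2I .$$
*Then, both for $\{\beta_u:u\in U\}$ and for its convex hull,*
$$(1-3\eta)D/2\le R\le R_L\le n_0+(n+D)/4 .$$

**EXAMPLE 3.2.** For large $n$, put
$$m=\big\lfloor\tfrac14\sqrt{n/\log n}\big\rfloor,\qquad k_0=\lceil20\log m\rceil,\qquad k=\lfloor n/m\rfloor-k_0,$$
$$n_0=mk_0,\qquad D=(m-1)k,\qquad \eta=\tfrac14(\log n)^{-1/4}.$$

Apply Lemma 5.1(a) with $\delta=1/2$. It gives unit vectors $b_1,\dots,b_{m-1}\in\mathbb R^{k_0}$ at mutual distances at least $1$. Set $b_0=0$. The lemma also gives one orthonormal basis of $\mathbb R^k$ for each of the $m!$ arrangements. Use $2k$ labels, and let the vectors $h_u$ with $x_u=x$ run through the basis of $x$ and its negatives. All the $h_u$ are at mutual distances at least $1$.

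Define
$$c_u=\eta\sqrt{m-1}\,\big(b_{x_u(1)},\dots,b_{x_u(m)}\big),\qquad g_u=e_{s(x_u)}\otimes h_u,$$
padding $g_u$ with zeros if necessary. Let $\Theta=\{\beta_u:u\in U\}$. Since $|\beta_u|^2\le2n$, its diameter is at most $3\sqrt n$.

*Unknown error distribution.* Define $c_{uu'}$ like $c_u$, using the word $x_u\wedge x_{u'}$. If $j=s(x_{u'})$, then
$$c_{uu'}-c_u=-\eta\sqrt{m-1}\,e_j\otimes b_{x_u(j)}.$$
The slot $j$ is uniform on $m-1$ values. Given $j$, the vector $h_{u'}$ has mean zero and covariance $I_k/k$. Also, $g_u\perp g_{u'}$. Proposition 3.1 therefore applies. Since $D\sim n$ and $n_0=o(n)$, it gives (2.3).

*Known error distribution.* Fix $P\in\mathcal P$. Write $Y=(Y^c,Y^g)$ and $\epsilon=(\epsilon^c,\epsilon^g)$, and use a subscript $j$ for the block of slot $j$.

To *read* slot $j$ means to choose the letter $a$ for which $\eta\sqrt{m-1}\,b_a$ is nearest to $Y_j^c$. By Markov's inequality, any fixed slot is misread with probability at most $4k_0/(\eta^2(m-1))$.

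Say that a vector $z$ *displays* $u$ if
$$|z_{s(x_u)}-\sqrt D\,h_u|<\sqrt D/2.$$
At most one vertex is displayed in each slot. Define a measure on $U$ by
$$\nu(u)=P(\epsilon^g\text{ displays }u).$$
A display by $\epsilon^g$ in slot $j$ requires $|\epsilon_j^g|>\sqrt D/2$. Hence
$$\nu\{u:s(x_u)=j\}\le4k/D\le8/m,\qquad \nu(U)\le8. \tag{3.1}$$

We now use a halving procedure with short certificates, as in query learning (Hegedűs (1995)). Start with $S=U$, and repeat the following steps $\lceil\log_2m\rceil$ times, breaking ties by a fixed rule.

1. For each slot $j$, let $y(j)$ be a letter $a$ maximizing $\nu\{u\in S:x_u(j)=a\}$.
2. If $y(j)=0$ for some $j$, read one such slot. Otherwise $y$ takes at most $m-1$ values, so $y(j)=y(j')$ for two distinct slots. Read both.
3. Remove from $S$ all vertices that disagree with the readings.

At the end, let $\widehat u$ be an element of $S$ displayed by $Y^g$. If there is none, use a fixed default vertex.

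Let $u$ be the true vertex, and consider the run in which all readings are correct. This run depends only on $u$ and $P$. It reads a nonrandom collection of at most $2\lceil\log_2m\rceil$ slots, and ends with a nonrandom set $S_u\ni u$.

The arrangement $x_u$ has no repeated letter. Each round therefore either finds the empty slot or reads a letter different from $y(j)$. In the first case, (3.1) gives $\nu(S)\le8/m$. In the second case, $\nu(S)$ is at least halved. Consequently, $\nu(S_u)\le8/m$.

The actual procedure returns $u$ unless one of the slots in this run is misread, or $|\epsilon^g_{s(x_u)}|\ge\sqrt D/2$, or $\epsilon^g$ displays an element of $S_u$. Indeed, $Y_j^g=\epsilon_j^g$ for all $j\ne s(x_u)$. Thus
$$P(\widehat u\ne u)\le\frac{8k_0\lceil\log_2m\rceil}{\eta^2(m-1)}+\frac{16}m\le\frac{C\log^3n}{\sqrt n}.$$
The estimator $(Y^c,\sqrt D\,g_{\widehat u})$ has risk at most
$$n_0+4D\,P(\widehat u\ne u)\le C\sqrt n\log^3n .$$
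This proves Theorem 2.2(a). ∎

**REMARK 3.1.** In Example 3.2 we have $\log|\Theta|=O(\sqrt{n\log n})$. Inequality (2.1) with $t=1$ gives $R/R_*\le C\sqrt n\log^{3/2}n$, while the actual ratio is at least $c\sqrt n/\log^3n$. So (2.1) is also attained up to logarithmic factors.

## 4. CONCLUDING REMARKS

The two theorems identify the worst-case price of an unknown error distribution.

**COROLLARY 4.1.** *Let $X=A=I_n$, and let $\Theta$ range over subsets of $\mathbb R^n$ with at least two points and diameter at most $n$. For all large $n$,*
$$\frac{c\sqrt n}{\log^3n}\le\sup_\Theta\frac R{R_*}\le C\sqrt n\log n .$$

*Proof.* The lower bound follows from Theorem 2.2(a). For the upper bound, use $R\le n$ when $R_*\ge\sqrt n/\log n$, and use (2.2) otherwise. ∎

Two questions remain open. The exponent $73/74$ has not been optimized, and we do not know the best exponent for convex sets. We also do not know whether the dependence on the diameter can be removed from (2.2).

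## 5. APPENDIX

### 5.1. Two standard facts

**LEMMA 5.1.** *Let $0<\delta<1$ and $N\ge2$.*

(a) *If $k>4\delta^{-2}\log(Nk)$, there are $N$ orthonormal bases of $\mathbb R^k$ such that $|\langle a,b\rangle|\le\delta$ whenever $a,b$ belong to different bases.*

(b) *Let $N$ subspaces of a Euclidean space be given, each of dimension at most $m$. If $k\ge C\delta^{-2}(m+\log N)$, there is a linear map $\Pi$ into $\mathbb R^k$ such that*
$$|\langle\Pi a,\Pi b\rangle-\langle a,b\rangle|\le\delta|a||b|$$
*whenever $a,b$ belong to the same given subspace.*

For (a), take independent uniformly random bases. Each of at most $(Nk)^2/2$ pairs violates the bound with probability at most $2e^{-k\delta^2/2}$. Part (b) is the subspace form of the lemma of Johnson and Lindenstrauss (1984). It follows from Vershynin (2018, Theorem 4.6.1), applied to a Gaussian matrix, and a union bound.

We also use the fact that the operator norm of a nonnegative definite block matrix is at most the sum of the norms of its diagonal blocks.

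### 5.2. Proofs

*Proof of Proposition 2.1.* Let $\beta,\beta'$ be independent with distribution $\pi$. Let $W$ be an independent centered normal vector with covariance $\lambda I_n-\operatorname{Cov}_\pi(X\beta)$. On an independent event of probability $1/\lambda$, set
$$\epsilon=X(\beta'-\mathbb E_\pi\beta)+W.$$
Otherwise set $\epsilon=0$. This error is independent of $\beta$, and its distribution belongs to $\mathcal P$.

On the first event, $Y$ is symmetric in $\beta,\beta'$. Every estimator therefore has Bayes risk at least
$$\frac1{4\lambda}\mathbb E\|\beta-\beta'\|_A^2=\frac1{2\lambda}\mathbb E_\pi\|\beta-\mathbb E_\pi\beta\|_A^2 .\qquad∎$$

*Proof of Theorem 2.1(a).* If $R_*=0$, Proposition 2.1 applied to two-point priors shows that $R=0$. Assume $R_*>0$. Fix a finite subset $\Theta_0\subset\Theta$ and a number $r\ge1$. Choose $\delta>0$ such that $\delta|X\beta|\le1$ on $\Theta_0$.

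**Step 1: measurement schemes.** A scheme with input $z\in\mathbb R^n$ successively selects unit vectors $v_i$, as functions of the previous answers, and receives
$$\omega_i=\delta\langle v_i,z\rangle+W_i,$$
where the $W_i$ are independent standard normal variables. It stops after $\tau$ measurements and reports a vector $b\in\mathbb R^p$. We put $v_i=0$ for $i>\tau$.

Let $Q_z$ be the distribution of the whole sequence of answers. For $\beta\in\Theta_0$, define
$$M_\beta^{(r)}=\delta^2r^2\,\mathbb E_{Q_{X\beta}}\sum_iv_iv_i^\top,\qquad e(\beta)=\mathbb E_{Q_{X\beta}}\|b-\beta\|_A^2 .$$
For schemes with finite expected stopping times, the chain rule for Kullback–Leibler divergence gives
$$\operatorname{KL}(Q_{X\beta}\|Q_z)=\frac{(z-X\beta)^\top M_\beta^{(r)}(z-X\beta)}{2r^2}. \tag{5.1}$$
We also allow finite mixtures of schemes, recording the chosen scheme with the answers. Mixing averages $M_\beta^{(r)}$ and $e(\beta)$, and preserves (5.1).

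**Step 2: a scheme for a given prior.** Let $\pi$ have full support on $\Theta_0$. The scheme computes posterior distributions as if its input were $X\beta$ with $\beta\sim\pi$. If the posterior variance of $\langle v,X\beta\rangle$ exceeds $9r^2$ for some unit vector $v$, it measures in the first such direction from a fixed dense sequence. Otherwise it stops and reports the posterior mean.

We bound the mutual information $I_L=I(\beta;\omega_1,\dots,\omega_L)$ from both sides. Condition on the answers preceding a measurement in direction $v$. Given $\beta$, the probability of a positive answer is the standard normal distribution function evaluated at $\delta\langle v,X\beta\rangle\in[-1,1]$. On this interval, its derivative exceeds $0.24$. By data processing and Pinsker's inequality, the measurement contributes information at least
$$2(0.24)^2\delta^2\cdot9r^2\ge\delta^2r^2.$$
Thus $I_L\ge\delta^2r^2\,\mathbb E\min(\tau,L)$.

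For the upper bound we use a covering, as in Yang and Barron (1999). Assign to each $\beta$ one of at most $e^{H(r)}$ centers $z_\beta$ with $|z_\beta-X\beta|\le r$. Condition on this center and compare the first $L$ answers with those obtained from input $z_\beta$. This gives
$$I_L\le H(r)+\tfrac12\delta^2r^2\,\mathbb E\min(\tau,L).$$
Letting $L\to\infty$, we obtain $\delta^2r^2\mathbb E\tau\le2H(r)$.

When the scheme stops, Proposition 2.1 applies to the posterior with $\lambda=9r^2$. Hence
$$\mathbb E_\pi\operatorname{tr}M_\beta^{(r)}\le2H(r),\qquad \mathbb E_\pi e(\beta)\le18r^2R_*. \tag{5.2}$$

**Step 3: removing the prior.** To each scheme from Step 2, assign the nonnegative cost vector with coordinates
$$\frac{\operatorname{tr}M_\beta^{(r)}}{2H(r)}+\frac{e(\beta)}{18r^2R_*},\qquad\beta\in\Theta_0.$$
If $H(r)=0$, all the matrices vanish and we omit the first term.

Some finite mixture has all costs below $3$. Otherwise, separation in $\mathbb R^{\Theta_0}$ would give a prior $\pi$ under which every scheme has average cost at least $3$. But (5.2) shows that the scheme built for $\frac34\pi+\frac14\,\mathrm{uniform}$ has $\pi$-average cost at most $8/3$. We have thus obtained a mixture for which
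$$\operatorname{tr}M_\beta^{(r)}\le6H(r),\qquad e(\beta)\le54r^2R_*\qquad(\beta\in\Theta_0). \tag{5.3}$$

Suppose that, for some $z$,
$$(z-X\beta)^\top M_\beta^{(r)}(z-X\beta)\le r^2/4, \tag{5.4}$$
and that the same inequality holds with $\beta'$ in place of $\beta$. By (5.1) and Pinsker's inequality, both $Q_{X\beta}$ and $Q_{X\beta'}$ are within total variation distance $1/4$ of $Q_z$. Their common part therefore has mass at least $1/2$, so
$$e(\beta)+e(\beta')\ge\|\beta-\beta'\|_A^2/4.$$
By (5.3),
$$\|\beta-\beta'\|_A^2\le432r^2R_*. \tag{5.5}$$

**Step 4: the estimator.** Put $r_i=2^it$ and
$$M_\beta=\sum_{i\ge0}M_\beta^{(r_i)},\qquad S_\beta(z)=(z-X\beta)^\top M_\beta(z-X\beta).$$
Only finitely many terms of the sum are nonzero. Let $\widehat\beta$ minimize $S_\beta(Y)$ over $\Theta_0$.

Given $\beta_0\in\Theta_0$, take the least $i$ with $r_i^2\ge4S_{\beta_0}(Y)$. Then $r_i^2\le t^2+16S_{\beta_0}(Y)$. Both $\beta_0$ and $\widehat\beta$ satisfy (5.4) with $r=r_i$ and $z=Y$. Therefore (5.5) gives
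$$\|\widehat\beta-\beta_0\|_A^2\le432R_*\big(t^2+16S_{\beta_0}(Y)\big).$$

Choose $\Theta_0$ so fine that each $\beta\in\Theta$ has some $\beta_0\in\Theta_0$ with $|X(\beta-\beta_0)|\le1$ and $\|\beta-\beta_0\|_A^2\le R_*$. Under this $\beta$ and any $P\in\mathcal P$,
$$\mathbb E_PS_{\beta_0}(Y)\le2\operatorname{tr}M_{\beta_0}\le12\sum_{i\ge0}H(2^it).$$
The triangle inequality now yields (2.1). ∎

*Proof of Theorem 2.1(b).* Put $k=1+R_*$. We claim that
$$H(r)\le H(2r)+34k\qquad\text{whenever }r^2\ge8k. \tag{5.6}$$

Suppose that a ball of radius $2r$ contains a finite set of at least $e^{34k}$ points of $X\Theta$ at mutual distances greater than $r$. Give these points the uniform prior, and put $\sigma^2=r^2/(8k)\ge1$. Under $N(0,\sigma^2I_n)$ errors, the mutual information is at most $2r^2/\sigma^2=16k$. By Fano's inequality, every rule for identifying the point errs with probability at least $1/2$. The Bayes risk is thus at least $r^2/8$.

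The mixture of this normal law, with weight $\sigma^{-2}$, and the point mass at zero belongs to $\mathcal P$. Hence $R_*\ge r^2/(8\sigma^2)=k$, a contradiction. Since a maximal separated set gives a covering, (5.6) follows.

We have $H(r)=0$ for $r\ge\Delta$. With $t=\sqrt{8k}$, iteration of (5.6) gives
$$\sum_{i\ge0}H(2^it)\le Ck\log^2(2+\Delta).$$
Now apply part (a). ∎

*Proof of Proposition 3.1.* The linear estimator $(Y^c,Y^g/2)$ gives the upper bound.

For the lower bound, fix $u$, choose a uniform neighbor $u'$, and put
$$\xi=(c_{uu'}-c_u,\sqrt D\,g_{u'}).$$
Then $\mathbb E\xi\xi^\top\preceq(1+\eta^2)I_n$ and $|\mathbb E\xi|\le\eta$. Let $P_u$ be the mixture of the law of $\xi$, with weight $1-2\eta$, and a normal law with mean $-(1-2\eta)\mathbb E\xi/(2\eta)$, with weight $2\eta$. This mixture has mean zero. Since
$$(1-2\eta)(1+\eta^2)+\eta/2\le1,$$
the covariance of the normal component can be chosen so that $P_u\in\mathcal P$.

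Now take $u$ uniform on $U$, and use the pair $(\beta_u,P_u)$. With probability $1-2\eta$,
$$Y=\big(c_{uu'},\sqrt D(g_u+g_{u'})\big).$$
This vector is symmetric in $u,u'$, and the pair $(u,u')$ is exchangeable because the graph is regular. Every estimator therefore has Bayes risk at least
$$(1-2\eta)\,\frac D4\,\mathbb E|g_u-g_{u'}|^2\ge(1-3\eta)\frac D2 .\qquad∎$$

*Proof of Theorem 2.2(b).* The parameter is now a mixture of vertices, so a slot no longer carries a single letter. We will add coordinates that allow us to read the letters of the part of the mixture lying near a given arrangement. All inequalities below are asserted for sufficiently large $n$.

**Step 1: the polytope.** Put
$$q=\lfloor n^{1/74}\rfloor,\quad w=1/q,\quad m=q^{31},\quad \alpha=q^{-11},\quad \rho=q^{12},\quad \gamma=q^{-13},$$
$$k_0=q^5,\quad k_1=q^5m,\quad k_2=q^{19}m,\quad k_3=q^{11}m,\quad n_0=k_1+k_2+mk_3 .$$
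Then $n_0\le2q^{73}\le2wn$. Let $D$ be the largest multiple of $k_3$ not exceeding $n-n_0$, so that $D\sim n$. Use $2D$ labels. Then $\log|U|=O(m\log m)$.

Lemma 5.1(a) supplies three families of unit vectors.

- Vectors $b_1,\dots,b_{m-1}\in\mathbb R^{k_0}$ with $|\langle b_a,b_{a'}\rangle|\le w^2$ for $a\ne a'$. We again set $b_0=0$.
- Vectors $h_u\in\mathbb R^{k_3}$ with $|\langle h_u,h_{u'}\rangle|\le w^5$ for $u\ne u'$. Those belonging to any one arrangement form $2D/k_3$ orthonormal bases.
- Vectors $g_u\in\mathbb R^D\subset\mathbb R^{n-n_0}$ with $|\langle g_u,g_{u'}\rangle|\le w$ for $x_u\ne x_{u'}$. Those belonging to any one arrangement form an orthonormal basis together with its negatives.

Write $f_u=e_{s(x_u)}\otimes h_u$. For $\lambda\in\{\alpha,\gamma\}$, define
$$\phi_\lambda(0)=\big((1-\lambda)^{-1/2},0\big),\qquad \phi_\lambda(a)=\big(\sqrt{1-\lambda},\sqrt\lambda\,b_a\big)\quad(a\ne0).$$
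For any word $x$, put $\Phi_\lambda(x)=\bigotimes_{j=1}^m\phi_\lambda(x(j))$.

The inner product $\langle\phi_\lambda(a),\phi_\lambda(a')\rangle$ equals $1$ if the letters are the same tile or if exactly one is zero. It equals $(1-\lambda)^{-1}$ if both are zero. For distinct tiles it lies in $[1-2\lambda,1-\lambda/2]$.

For arrangements $x,y$, let $K_\lambda(x,y)=\langle\Phi_\lambda(x),\Phi_\lambda(y)\rangle$. This is a product over slots. Let $K_\lambda^j(x,y)$ be the same product with slot $j$ omitted. Both quantities are positive and satisfy
$$1-2\lambda d(x,y)\le K\le2e^{-\lambda d(x,y)/2}, \tag{5.7}$$
where $d$ is the Hamming distance. Indeed, between $d(x,y)-3$ and $d(x,y)$ of the factors involve distinct tiles, and at most one factor exceeds $1$.

For a tile $a$, let $\psi_{y,j,a}$ be $\Phi_\gamma(y)$ with its $j$th factor replaced by $(0,b_a)$. Then
$$\langle\psi_{y,j,a},\Phi_\gamma(x)\rangle=\sqrt\gamma\,\langle b_a,b_{x(j)}\rangle K_\gamma^j(x,y). \tag{5.8}$$
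For arrangements $x,y$, the vectors $\Phi_\lambda(x)$ and $\psi_{y,j,a}$ have squared norm at most $4/3$.

For every tile $a$, the vector $\phi_\lambda(0)-\phi_\lambda(a)$ is orthogonal to $\phi_\lambda(a)$. Hence, as $x'$ runs through the $m-1$ arrangements one move away from $x$, the increments
$$\Phi_\lambda(x\wedge x')-\Phi_\lambda(x) \tag{5.9}$$
are mutually orthogonal. Each has squared norm $\lambda/(1-\lambda)^2\le2\lambda$.

Apply Lemma 5.1(b) twice.

- Take $\Pi_1$, into $\mathbb R^{k_1}$, with accuracy $w^2$ on the span of each pair $\Phi_\alpha(x),\Phi_\alpha(y)$ and, for each $x$, on the span of (5.9) with $\lambda=\alpha$.
- Take $\Pi_2$, into $\mathbb R^{k_2}$, with accuracy $w^9$ on the span of each pair $\psi_{y,j,a},\Phi_\gamma(x)$ and, for each $x$, on the span of (5.9) with $\lambda=\gamma$.

In both cases the logarithm of the number of subspaces is $O(m\log m)$, so these dimensions suffice. Define
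$$c_u=\Big(\sqrt{wm/\alpha}\,\Pi_1\Phi_\alpha(x_u),\ \sqrt{wm/\gamma}\,\Pi_2\Phi_\gamma(x_u),\ \sqrt{wmk_3}\,f_u\Big),$$
and let $\Theta$ be the convex hull of the points $\beta_u=(c_u,\sqrt D\,g_u)$.

**Step 2: unknown error distribution.** To obtain $c_{uu'}$, replace $x_u$ by $x_u\wedge x_{u'}$ in the first two blocks, and $f_u$ by $f_u+f_{u'}$ in the third. For a uniform neighbor $u'$, the three blocks of $c_{uu'}-c_u$ have second moment matrices of norm at most $8w$, $8w$ and $2w$. Proposition 3.1 applies with $\eta=\sqrt{18w}$ and gives (2.3).

**Step 3: three families of statistics.** From now on, fix $P\in\mathcal P$. Write the parameter as $\sum_u\mu_u\beta_u$, where $\mu$ is a probability vector. Divide the three blocks of $Y^c$ by $\sqrt{wm/\alpha}$, $\sqrt{wm}$ and $\sqrt{wmk_3}$, respectively. Denote the results by $Z^1,Z^2,Z^3$, and their error terms by $\xi^1,\xi^2,\xi^3$. The statistics
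$$\widehat F(x)=\langle\Pi_1\Phi_\alpha(x),Z^1\rangle,\qquad \widehat G_y(j,a)=\langle\Pi_2\psi_{y,j,a},Z^2\rangle,\qquad \widehat\mu_u=\langle f_u,Z^3\rangle$$
estimate, respectively,
$$F(x)=\sum_u\mu_uK_\alpha(x,x_u),\qquad G_y(j,a)=\sum_{u:\,x_u(j)=a}\mu_uK_\gamma^j(x_u,y),\qquad \mu_u .$$
By (5.7), (5.8) and the choices in Step 1, their biases are at most $2w^2$, $3w^2$ and $w^5$ in absolute value.

All the test vectors have norm at most $2$. Since $\mathbb E|\xi^1|^2=w^5$, Markov's inequality gives
$$P\big(\max_x|\widehat F(x)-F(x)|>4w^2\big)\le w. \tag{5.10}$$
For fixed $y,j$, the vectors $\Pi_2\psi_{y,j,a}$ lie in a subspace of dimension at most $k_0$. Moreover, $\operatorname{Cov}\xi^2=(q/m)I$ and $\mathbb E|\xi_j^3|^2=q/m$. Therefore
$$P\big(\max_a|\widehat G_y(j,a)-G_y(j,a)|>4w^2\ \text{ or }\ |\xi_j^3|>w\big)\le5q^{10}/m. \tag{5.11}$$

Let
$$\mathcal L=\{u:|\langle f_u,\xi^3\rangle|>w\}.$$
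The event $|\xi^3|\le q$ has probability at least $1-w$. On this event, summing the $f_u$ over $\mathcal L$ with suitable signs gives
$$w^2|\mathcal L|^2\le q^2\big(|\mathcal L|+w^5|\mathcal L|^2\big),$$
and so $|\mathcal L|\le2q^4$. Define a measure on arrangements by
$$\nu(x)=\mathbb E_P\big[\#\{u\in\mathcal L:x_u=x\}\,\mathbf 1\{|\xi^3|\le q\}\big].$$
It depends only on $P$, and its total mass is at most $2q^4$.

**Step 4: the estimator.** Let $B(x,r)$ denote a closed Hamming ball of arrangements. Put
$$\mathcal N=\{x:\nu(B(x,2\rho))\ge w^2\}.$$
Choose a maximal subset $\mathcal C\subset\mathcal N$ with mutual distances greater than $4\rho$. The balls of radius $2\rho$ around its points are disjoint, so $|\mathcal C|\le2q^6$. Every point of $\mathcal N$ is within distance $4\rho$ of $\mathcal C$.

For arrangements $x,y$, consider the cycle of $y^{-1}\circ x$ through $s(y)$:
$$j_0=s(y),\qquad j_{i+1}=y^{-1}(x(j_i))\quad(0\le i<l),\qquad j_l=s(x). \tag{5.12}$$
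Here $l=0$ is allowed. For $i<l$ we have $x(j_i)\notin\{0,y(j_i)\}$.

We *accept* $x$ if both of the following conditions hold:

(T1) $\widehat F(x)\ge w/2$;

(T2) for every $y\in\mathcal C$ with $d(x,y)\le4\rho$, the cycle (5.12) satisfies $\widehat G_y(j_i,x(j_i))\ge w/4$ for all $i<l$.

Set $\widetilde\mu_u=\widehat\mu_u$ if $x_u$ is accepted, and $\widetilde\mu_u=0$ otherwise. Let $\overline\mu$ be the Euclidean projection of $\widetilde\mu$ onto the probability simplex. Our estimator is
$$\widehat\beta=\Big(Y^c,\ \sqrt D\sum_u\overline\mu_ug_u\Big).$$

**Step 5: a good event.** For a set $B$ of arrangements, write $\mu(B)=\sum_{u:\,x_u\in B}\mu_u$. Put
$$\mathcal H=\{x:\mu(B(x,\rho))\ge w/8\}.$$
If a ball of radius $\rho$ contains a point $x\notin\mathcal N$, then it lies inside $B(x,2\rho)$ and has $\nu$-mass below $w^2$. Interchanging sums, we get
$$\nu(\mathcal H\setminus\mathcal N)\le8q\sum_u\mu_u\,\nu\big(B(x_u,\rho)\setminus\mathcal N\big)\le8w. \tag{5.13}$$

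For $y\in\mathcal C$, define the nonrandom set of slots
$$T_y=\{s(y)\}\cup\{y^{-1}(a):G_y(j,a)\ge w/8\text{ for some }j\text{ with }a\notin\{0,y(j)\}\}.$$
By (5.7),
$$\sum_j\sum_{a\notin\{0,y(j)\}}G_y(j,a)\le\max_{d\ge0}2de^{-\gamma d/2}\le2/\gamma.$$
Thus $|T_y|\le17q^{14}$, and there are at most $34q^{20}$ pairs $(y,j)$ with $y\in\mathcal C$ and $j\in T_y$.

By (5.10), (5.11), (5.13) and $m=q^{31}$, the following statements hold simultaneously with probability at least $1-Cw$:

(i) $|\widehat F(x)-F(x)|\le4w^2$ for all $x$;

(ii) no $u\in\mathcal L$ has $x_u\in\mathcal H\setminus\mathcal N$;

(iii) for all $y\in\mathcal C$ and $j\in T_y$, we have $|\xi_j^3|\le w$ and $\max_a|\widehat G_y(j,a)-G_y(j,a)|\le4w^2$.

**Step 6: the risk.** We prove two claims on this event.

First, *if $\mu_u\ge w$, then $x=x_u$ is accepted.* We have $F(x)\ge w$, so (i) gives (T1). Let $y\in\mathcal C$ with $d(x,y)\le4\rho$. By (5.7), $K_\gamma^j(x,y)\ge1-8w\ge1/2$. Hence $G_y(j_i,x(j_i))\ge w/2$ for all $i<l$. The definition of $T_y$ puts the whole cycle (5.12) inside $T_y$, and (iii) gives (T2).

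Second, *if $u\in\mathcal L$, then $x=x_u$ is not accepted.* Suppose it is. By (T1), (i) and (5.7),
$$w/2-4w^2\le F(x)\le2\mu(B(x,\rho))+2e^{-q/2}.$$
Thus $x\in\mathcal H$, and (ii) gives $x\in\mathcal N$. Choose $y\in\mathcal C$ with $d(x,y)\le4\rho$.

The cycle (5.12) starts in $T_y$. If $j_i\in T_y$ and $i<l$, then (T2) and (iii) give
$$G_y(j_i,x(j_i))\ge w/4-4w^2\ge w/8,$$
so $j_{i+1}\in T_y$. By induction, $s(x)\in T_y$. Now (iii) yields $|\langle f_u,\xi^3\rangle|\le|\xi^3_{s(x)}|\le w$, contrary to $u\in\mathcal L$.

The two claims imply that $\max_u|\widetilde\mu_u-\mu_u|\le2w$. By the variational inequality for the projection,
$$|\overline\mu-\mu|^2\le\langle\widetilde\mu-\mu,\overline\mu-\mu\rangle\le4w.$$
The inner product bounds for the $g_u$ then give
$$\Big|\sum_u(\overline\mu_u-\mu_u)g_u\Big|^2\le2|\overline\mu-\mu|^2+4w\le12w.$$
Outside the good event, the left side is at most $4$. The risk of $\widehat\beta$ is therefore at most
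$$n_0+CwD=O(n^{73/74}),$$
uniformly in $\mu$ and $P$. ∎
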